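# On Learning to Wait for Several Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a task can be attempted in $K$ unreliable ways, one at a time, or finished by a reliable fallback of known cost. The $K$ durations have an unknown joint distribution. Each day a learner decides how to interleave the options and when to give up, and it observes nothing beyond the first success. For a single option, Lattimore, György and Szepesvári showed that this censoring is nearly free: the regret over $n$ days is of order $\sqrt n$ up to logarithms. We show that this fails as soon as there is a second option. Up to logarithms, the minimax regret is $n^{3/5}$ for two options and $n^{2/3}$ for three, and for $K$ options its exponent is $3/4-\Theta(1/K)$. With full information the exponent is $1/2$ for every $K$. No assumption is made on the distribution.

## 1 Introduction

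A server with one processor receives a search problem every day. It has $K$ unreliable solvers, called *options*, which it may suspend and resume at no cost. At any moment it may give up and call a reliable solver. On day $t$, option $i$ needs $X_{t,i}\in(0,\infty]$ units of processor time. The vectors $X_t$ are independent with a common unknown law $\mu$. Their coordinates may be arbitrarily dependent, as is natural for solvers applied to the same instance.

A *schedule* is a finite list of pairs (option, duration). We view it as a path $\gamma:[0,y]\to[0,\infty)^K$, where $\gamma_i(s)$ is the time given to option $i$ up to time $s$. Option $i$ *arrives* when $\gamma_i$ reaches $X_{t,i}$. If the first arrival occurs at a time $Z_t\le y$, the day ends with loss $Z_t+\beta$. Otherwise the loss is $y+\omega$. The constants $\beta<\omega$ are known.

By subtracting $\beta$ and measuring time and loss in units of $\omega-\beta$, we may take $\beta=0$ and $\omega=1$. With $S(x)=\mathbb P\{X_i>x_i\text{ for all }i\}$, the expected loss is
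$$\ell(\gamma)=\int_0^yS(\gamma(s))\,ds+S(\gamma(y)).$$
Let $\ell^*=\inf_\gamma\ell(\gamma)$. A learner that plays $\gamma_1,\dots,\gamma_n$ has regret $R_n=\sum_t(\ell(\gamma_t)-\ell^*)$.

In the *full information setting* the learner sees $X_t$ after day $t$. In the *partial information setting* it sees only whether an arrival occurred, and when. We write $R_n^*(K)$ for the minimax expected regret with partial information, where the maximum is over all laws $\mu$.

| Options | Full information | Partial information |
|---|---|---|
| $1$ (see [6]) | $1/2$ | $1/2$ |
| $2$ | $1/2$ | $3/5$ |
| $3$ | $1/2$ | $2/3$ |
| $K$ | $1/2$ | $3/4-\Theta(1/K)$ |

Table 1: The exponent of $n$ in the minimax regret.

The case $K=1$ is the waiting problem of Lattimore, György and Szepesvári [6], who proposed several options as an extension. Our schedules are the task-switching schedules of Sayag, Fine and Mansour [7], with a fallback added. Streeter, Golovin and Smith [8] gave sample complexity bounds and a no-regret method for such schedules (see also [9]). Their online guarantees hold for arbitrary sequences, but use integer run times below a cap and explore by paying for additional runs. For probing problems with *independent* items, $\tilde O(\sqrt n)$ regret is known in some generality [1, 5].

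Technically, the closest work is by Castiglioni, Lunghi and Marchesi. They estimate a multivariate distribution function on a grid to accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-3})$ one-bit queries [2]. After discretisation this gives $R_n^*(K)=\tilde O(n^{3/4})$, the best bound for $K\ge2$ that we can derive from earlier results. Our search for heavy boxes in Section 4.2 follows their idea. In [3] they obtain regret $\tilde O(n^{7/10})$ for a two-dimensional problem whose actions are points, by estimating differences along segments through mildly suboptimal points. Section 4.1 uses such segments too. We know of no earlier lower bound for our problem above $\sqrt n$.

**Summary of Results.** Our main result is the following.

**Theorem 1.** *Fix $K$. For some $c>0$ and all large $n$,*

1. $c\,n^{3/5}\le R_n^*(2)\le\tilde O(n^{3/5})$;
2. $c\,n^{2/3}\le R_n^*(3)\le\tilde O(n^{2/3})$;
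3. *for $K\ge4$,*
$$c\,n^{\max\left\{\frac23,\ \frac34-\frac{13}{4K+16}\right\}}\le R_n^*(K)\le\tilde O\!\left(n^{\frac34-\frac1{8K-12}}\right).$$

The upper bounds (Section 4) use the fact that the change in $S$ along a short piece of a schedule can be estimated with small variance. We connect every relevant point to the origin by a few such pieces, most of them lying on nearly optimal schedules. The lower bounds are in Section 5. For large $K$ we construct laws with many optimal schedules, none of which reveals where a better schedule could be hidden.

**Notation.** Constants may depend on $K$, and $\tilde O$ also hides a power of $\log n$ that depends only on $K$. We assume throughout that $n$ is large. For vectors $u\le v$ we write $[u,v]=\{x:u\le x\le v\}$.

## 2 Structure of the Problem

We first bound the useful length of a schedule, in analogy with Corollary 1 of [6]. Let $H=\log n$.

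**Lemma 1.** *Some schedule $\gamma^\circ$ inside $[0,H]^K$ has $\ell(\gamma^\circ)\le\ell^*+2/n$.*

*Proof.* Let $\gamma$ have length greater than $H$, and put $f(s)=S(\gamma(s))$. Its prefix of length $s$ has loss $g(s)=\int_0^sf+f(s)$. With $m=\inf_{s\le H}g(s)$,
$$(e^H-1)m\le\int_0^He^sg(s)\,ds=e^H\int_0^Hf\le e^H\ell(\gamma).$$
Since $m\le g(0)=1$, this gives $m\le\ell(\gamma)+1/n$. □

**Removing atoms.** For upper bounds we may assume that no $X_i$ has an atom at a finite time. To see this, begin each day by running each option $i$ for an independent time $\xi_i$, uniform on $[0,1/n]$. Let $p>0$ be the probability that nothing arrives during this preamble. Given that event, $X-\xi$ has a law $\mu'$ whose marginals have no finite atoms. The preamble followed by $\gamma$ has expected loss at most $K/n+p\ell_{\mu'}(\gamma)$. Also $\ell^*\ge p\ell^*_{\mu'}$, because $S\ge pS_{\mu'}$. Hence running an algorithm only on the days that survive the preamble adds at most $K$ to its regret bound.

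**Grids.** Let $M$ be a power of four with $16\le M\le n$, and set $\eta=12\log n/M$. For each $i$, run option $i$ alone for time $H$ on $M/2$ days. Sort the observed values of $\min\{X_i,H\}$ together with $M/2$ equally spaced points of $[0,H]$ that include both ends. This gives
$$0=t_{i,0}\le\dots\le t_{i,M-1}=H.$$
Put $t_{i,j}=0$ for $j<0$ and $t_{i,j}=H$ for $j\ge M$. The interval $(t_{i,j},t_{i,j+1}]$ is *cell $j$* of option $i$.

Every cell has length at most $\eta$. With probability $1-O(n^{-2})$, every cell also has probability at most $\eta$. Indeed, cut $(0,H]$ into intervals of probability $\eta/2$ and one final remainder. Each full interval has a sample in its interior except with probability $n^{-3}$. When they all do, a cell meets at most two of the pieces.

For $x\in\mathbb Z^K$ we now write $S(x)$ for $S(t_{1,x_1},\dots,t_{K,x_K})$. A *lattice path* increases one coordinate by one at each step, and starts at the origin unless stated otherwise. It defines a schedule. If its vertices are $x^0,\dots,x^m$ and its steps have durations $\tau_0,\dots,\tau_{m-1}$, put
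$$L(P)=\sum_{j<m}\tau_jS(x^j)+S(x^m).$$

**Lemma 2.** *Suppose that all cells have length and probability at most $\eta$.*

1. *Every lattice path satisfies $0\le L(P)-\ell(P)\le\eta$.*
2. *Every schedule $\gamma$ in $[0,H]^K$ can be rounded, without knowing $\mu$, to a lattice path $\lceil\gamma\rceil$ in $\{0,\dots,M-1\}^K$ with $|L(\lceil\gamma\rceil)-\ell(\gamma)|=O(\eta H)$.*
3. *Let $K=2$. If two lattice paths differ only between common vertices $u\le v$, then their values of $L$ differ by at most $\eta^2(v_1-u_1)(v_2-u_2)$.*

*Proof.* The difference in Part 1 lies between $0$ and $\sum_j\tau_j(S(x^j)-S(x^{j+1}))\le\eta$.

For Part 2, whenever $\gamma$ begins work on a cell, let $\lceil\gamma\rceil$ complete that cell. The rounded path reaches the upward rounding of $\gamma(s)$ at a time in $[s,s+K\eta]$. So its realised loss exceeds that of $\gamma$ by at most $K\eta$. Conversely, its survival probability at time $s\le y$ is at least $S(\gamma(s))-K\eta$, and the same comparison holds at the endpoints. As $y\le KH$, its expected loss is at least $\ell(\gamma)-K\eta(KH+1)$. Now apply Part 1.

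For Part 3, exchanging a horizontal step of duration $\tau$ and a vertical step of duration $\tau'$ at $x$ changes $L$ by
$$\pm\big[\tau'(S(x)-S(x+e_1))-\tau(S(x)-S(x+e_2))\big].$$
This has absolute value at most $\eta^2$. One exchange is needed for each unit square between the paths. □

**Boxes.** A *box* is a product of $K$ factors. Each factor is either a dyadic interval of $\{0,\dots,M-1\}$ or the symbol $*$, to which we assign length $M$. We identify the box with the event that each $X_i$ lies in a cell indexed by the $i$th factor, where $*$ imposes no constraint. Its *shape* records the lengths of the factors and the positions of the stars. There are $(2+\log_2M)^K$ shapes, and boxes of the same shape are disjoint.

The binary expansion of $x_i$ splits $\{0,\dots,x_i-1\}$ into dyadic intervals of distinct lengths. The indicator of $X_i>t_{i,x_i}$ is one minus the sum of their indicators. Multiplying over $i$ gives
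$$S(x)=\sum_{B\in\mathcal B(x)}\pm\,\mathbb P(B),\qquad x\in\{0,\dots,M\}^K,\tag{1}$$
where $\mathcal B(x)$ contains at most one box of each shape and the sign depends only on $B$.

## 3 Full Information Setting

With complete observations, a standard argument shows that additional options do not change the exponent.

**Proposition 1.** *With full information, expected regret $O(\sqrt n\log n)$ is achievable for every fixed $K$.*

*Proof.* Orthants have VC dimension $K$, so the empirical survival function of $t$ samples has expected uniform error $O(t^{-1/2})$ [4]. Play a schedule in $[0,H]^K$ whose empirical loss is within $1/n$ of the infimum over such schedules. By Lemma 1, its expected regret is $O(Ht^{-1/2}+1/n)$. Sum over $t$. □

The $\Omega(\sqrt n)$ lower bound of [6] holds for every $K$, since one may add options that never arrive.

## 4 Partial Information

To *request* a lattice path with *multiplicity* $k$ is to play it on $kM$ fresh days. Two vertices are *linked* if they lie on a requested path whose multiplicity is at least their $\ell_1$ distance.

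Suppose that $u\le v$ are linked by a request of multiplicity $k$. Then $S(u)-S(v)$ is the probability of an observed event, namely that the first arrival falls between $u$ and $v$. This probability is at most $k\eta$. By Bernstein's inequality, its empirical frequency over $kM$ days has error at most $2\eta$, except with probability $2n^{-4}$.

The *good event* is that all grids satisfy the hypothesis of Lemma 2 and all links in completed requests have error at most $2\eta$. There are at most $n$ such requests, each with $O(n^2)$ pairs of vertices. Thus the good event has probability $1-O(1/n)$, even when requests are chosen adaptively.

An *explorer* receives a grid and a family $\mathcal P$ of lattice paths in $\{0,\dots,M-1\}^K$. Let $A$ be the set of their vertices, and let $\Delta=\max_{P\in\mathcal P}L(P)-\ell^*$. The explorer has *exponent* $\kappa\ge1$ if, on the good event,

- it estimates $S$ throughout $A$ with a known error bound $\tilde O(1/M)$, and
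- its requests incur regret $\tilde O(M^\kappa+M^{\kappa+1}\Delta)$.

Substituting the estimates into $L$ gives $\hat L$. By Lemma 2 there is a known $\varepsilon_M=\tilde O(1/M)$ such that $|\hat L(\lceil\gamma\rceil)-\ell(\gamma)|\le\varepsilon_M$ whenever $\lceil\gamma\rceil\in\mathcal P$.

**Algorithm 1** Elimination of Schedules (stopped after $n$ days)

```
Γ ← all schedules in [0,H]^K
for M = 16, 64, ..., up to the first value exceeding n^(1/(κ+1)) do
    build a grid of size M
    run the explorer on {⌈γ⌉ : γ ∈ Γ}
    keep those γ ∈ Γ whose estimated loss is within
        2ε_M + 2/n of the smallest estimated loss
end for
play any member of Γ on the remaining days
```

**Lemma 3.** *An explorer of exponent $\kappa$ gives $R_n^*(K)=\tilde O(n^{\kappa/(\kappa+1)})$.*

*Proof.* On the good event, $\gamma^\circ$ is never removed, and every survivor of phase $M$ has loss at most $\ell^*+4\varepsilon_M+4/n$. Thus $\Delta=\tilde O(1/M)$ in each later phase. The same holds in the first phase, because all losses are $O(H)$.

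Each phase, including its grid, therefore costs $\tilde O(M^\kappa)$. The remaining days cost $\tilde O(n/M)$ for the final $M$. The complement of the good event contributes $O(H)$. □

For the rest of this section, fix for each $x\in A$ a path $P_x\in\mathcal P$ through $x$.

### 4.1 Two Options

**Theorem 2.** *For $K=2$ there is an explorer of exponent $3/2$. Hence $R_n^*(2)=\tilde O(n^{3/5})$.*

The set $A$ may contain $M^2$ vertices, but we can afford total multiplicity only about $M^{3/2}$. Where paths are straight, one path can serve many vertices. Where they turn, Part 3 of Lemma 2 makes small detours cheap. Grouping vertices by rectangles of a given *area* handles both cases at once.

*Proof.* Let $D=\sqrt M$. Prepend to every path a fixed lattice path from $(-M,-M)$ to the origin. These steps take no time, and we leave $A$ unchanged. We will join each $x\in A$ to the origin by $O(\log^2M)$ links. Since $S(0)=1$, adding the estimated differences then gives error $\tilde O(1/M)$.

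*Rectangles and tiles.* The *levels* are $s=D,2D,4D,\dots,M$. For $x\in A$, walk backwards along $P_x$ to the first vertex $p$ for which $\Pi_s(x)=[p,x]$ has area at least $sD$. Such a vertex exists because $sD\le M^2$. A step adds at most $2M\le2sD$ to the area, so the area of $\Pi_s(x)$ is at most $3sD$.

Any horizontal or vertical lattice segment in $\Pi_s(x)$ lies on a path that differs from $P_x$ only between $p$ and $x$. Call this path a *detour of level $s$*. By Lemma 2, its regret per day is at most
$$\Delta+3sD\eta^2.\tag{2}$$

Round the width and height of $\Pi_s(x)$ down to powers of two, $w$ and $h$. Then $w,h\le M$ and $wh\in\{sD/2,sD,2sD\}$. Assign $x$ to the dyadic $w\times h$ block of $\{0,\dots,M-1\}^2$ that contains it. We call this block the *tile* of $x$ at level $s$, and $x$ a *member* of the tile. If $o$ is the tile's lower left corner, then
$$[o,x]\subseteq\Pi_s(x).\tag{3}$$
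There are $O(\log M)$ possible pairs $(w,h)$, so level $s$ has $\tilde O(M^2/(sD))$ tiles.

*Requests.* We make three kinds.

(a) For each tile of level $s$, choose a rightmost member and a topmost member. Request their paths with multiplicity $4s$. These paths are the *rails* of level $s$.

(b) For each level $s$, consider the rows and columns whose index is divisible by $s$. For each dyadic segment of these lines that lies in some $\Pi_s(x)$, request one detour of level $s$ through it, with multiplicity equal to its length.

(c) Consider a $w\times h$ tile of level $D$ with corner $o$. Suppose that $w\ge h$, and exchange the coordinates otherwise. Then $h\le D\le w$. Put $\rho=D/h$. For $k=1,2,4,\dots,h$, consider the tile's rows with index divisible by $k$ and its columns with index divisible by $\rho k$. On each, take the longest segment, if any, that lies in $[o,x]$ for some member $x$. It contains all other such segments on that line. Request a detour of level $D$ through it, with multiplicity $\rho k$ for a row and $k$ for a column.

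*Cost.* At each level, (a) has total multiplicity $\tilde O(M^2/D)$. In (b) there are $O(M/s)$ lines, each with dyadic segments of total length $O(M\log M)$, so the total at level $s$ is $\tilde O(M^2/s)$. In (c), each tile and each $k$ contribute at most
$$\frac hk\,\rho k+\frac w{\rho k}\,k\le3D,$$
and there are $\tilde O(M)$ tiles. Each unit of multiplicity takes $M$ days. By (2), the total regret is
$$\tilde O\big(M^{5/2}\Delta+M^3D\eta^2\big)=\tilde O\big(M^{5/2}\Delta+M^{3/2}\big).$$

*Reaching a rail.* Let $x$ be a member of a tile of level $s$ with corner $o$. We claim that any vertex $u\in[o,x]$ with a coordinate divisible by $s$ is joined by $O(\log M)$ links to a vertex of $A$ on a rail of level $s$.

Suppose that $s$ divides $u_1$, and let $z$ be the chosen rightmost member. The point $u'=(u_1,o_2)$ lies in both $[o,x]$ and $[o,z]$. Let $v$ be the last vertex in column $u_1$ on the part of $P_z$ that ends at $z$. Then $v\in A\cap\Pi_s(z)$. By (3), the segment from $u$ to $u'$ lies in $\Pi_s(x)$, and the segment from $u'$ to $v$ lies in $\Pi_s(z)$. Each splits into $O(\log M)$ dyadic segments, whose endpoints are linked by (b). If $s$ divides $u_2$, use the topmost member instead. This proves the claim.

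*Reaching the origin.* Take $x\in A$ and its tile of level $D$, oriented as in (c). Obtain $x^{(k)}$ by rounding $x_1$ down to a multiple of $\rho k$ and $x_2$ down to a multiple of $k$. These points lie in $[o,x]$ for $k\le h$.

By (c), $x$ is linked to $x^{(1)}$. For $k<h$, the point $x^{(k)}$ is joined to $x^{(2k)}$ by two links. The first is a move of at most $\rho k$ along a row divisible by $k$. The second is a move of at most $k$ along a column divisible by $2\rho k$. The first coordinate of $x^{(h)}$ is divisible by $D$, so the claim takes us to a rail of level $D$.

From a vertex of $A$ on a rail of level $s<M$, follow the rail backwards until a coordinate is divisible by $2s$. This takes at most $4s$ steps and does not pass the origin. It is therefore a single link to some $x'\in A$. The claim, applied at level $2s$ with $u=x'$ and the tile of $x'$, takes us to a rail of level $2s$.

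Finally, a rail of level $M$ links each of its vertices in $A$ to the origin. In all we have used $O(\log^2M)$ links. □

### 4.2 Three or More Options

**Theorem 3.** *For $K\ge3$ there is an explorer of exponent $3-2/(K-1)$. Hence*
$$R_n^*(K)=\tilde O\big(n^{(3K-5)/(4K-6)}\big).$$

The exponent equals $3/4-1/(8K-12)$, which is $2/3$ for $K=3$. The explorer first uses unrestricted paths to partition the lattice into cubes, on each of which $S$ is known up to an additive constant. It then finds the constants using only paths in $\mathcal P$.

*Proof.* Let $k_0$ be the smallest power of two that is at least $M^{(K-3)/(K-1)}$. Then
$$(M/k_0)^{K-2}\le k_0M.\tag{4}$$

*Measuring boxes.* Suppose that the $i$th factor of a box is an interval of length $j$. By inclusion–exclusion, the probability of the box is a signed sum of at most $2^{K-1}$ differences $S(u)-S(u+je_i)$. So we can measure it with error $2^K\eta$ by requesting, with multiplicity $j$, paths along at most $2^{K-1}$ full lines in direction $i$.

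Call a measured box *heavy* if its estimate exceeds $2^{K+1}\eta$, and *light* otherwise. Light boxes have probability $O(\eta)$. Heavy boxes have probability at least $1/M$, so there are at most $M$ of each shape. The box consisting only of stars has probability one and needs no measurement.

Let a box have shortest side $j$, and let its volume be the product of its side lengths. Call it *thin* if $j\le k_0$. Call it *large* if $j>k_0$ and
$$\operatorname{vol}(B)\ge j^2M^{K-2}/k_0.\tag{5}$$

We measure all large boxes. Those of one shape share $O(M^{K-1}j/\operatorname{vol}(B))$ lines, each requested with multiplicity $j$. By (5), the total multiplicity is $O(k_0M)$ per shape.

For thin boxes we search in each direction $i$, as follows. Start with the boxes whose only constraint is an interval of length at most $k_0$ in coordinate $i$, and measure them in direction $i$. Whenever a box is heavy, also measure its children in direction $i$, without repetition. A child is obtained by halving one of the other factors or by replacing a star with the full interval. This measures $\tilde O(M)$ boxes with total multiplicity $\tilde O(k_0M)$. Every thin box is then either measured or contained in a light box, so its probability is known to within $O(\eta)$.

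All these requests together incur regret $\tilde O(k_0M^2)$.

*The partition.* Call a large box *critical* if equality holds in (5). Every box that is neither thin nor large lies in a critical box with the same shortest side. To find one, double the other sides one at a time. Equality is reached because all quantities are powers of two and $jM^{K-1}\ge j^2M^{K-2}/k_0$.

For a box $B$, let $B^+$ be the set of vertices obtained by replacing each factor with its dyadic parent. Factors of length $M$ are replaced with $\{0,\dots,M-1\}$. For $x\in\{0,\dots,M-1\}^K$, every $B\in\mathcal B(x)$ satisfies $x\in B^+$.

Start from the cube $\{0,\dots,M-1\}^K$. Split a cube of side $k$ into $2^K$ equal cubes whenever it meets $B^+$ for a heavy critical box $B$ whose shortest side is less than $k$. Let $\mathcal Q$ be the final partition.

If $x$ and $x'$ lie in the same cube of $\mathcal Q$, then $S(x)-S(x')$ is known to within $\tilde O(\eta)$. To see this, let $k$ be the side of the cube. The terms of (1) with all sides at least $k$ cancel. The remaining thin and large boxes are known to within $O(\eta)$. Any other remaining box lies in a critical box $B$ with shortest side less than $k$, and $B^+$ contains $x$ or $x'$. Since the cube was not split, $B$ is light.

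Next we bound the sum of the sides of the cubes. Consider a heavy critical box $B$ with sides $j_1,\dots,j_K$ and shortest side $j$. For $k>j$, the sides of the cubes of side $k$ that meet $B^+$ sum to at most
$$k\prod_i\max\{1,2j_i/k\}\le2^K\max\Big\{M,\frac{\operatorname{vol}(B)}{j^{K-1}}\Big\}\le2^Kk_0M.$$
The first inequality is immediate if all $j_i\le k$. Otherwise, cancel the leading $k$ against the factor of a longest side, and bound every other factor by $2j_i/j$. The second inequality follows from $\operatorname{vol}(B)/j^{K-1}=j^{3-K}M^{K-2}/k_0$, from $j>k_0$ and from (4).

There are $\tilde O(M)$ heavy critical boxes and $O(\log M)$ values of $k$. Every final cube is the initial cube or a child of a split cube. Therefore
$$\sum_{Q\in\mathcal Q}\operatorname{side}(Q)=\tilde O(k_0M^2).\tag{6}$$

*Connecting the cubes.* Let *layer $r$* be the set of vertices with $\|x\|_1=r$. A cube of side $k$ meets at most $Kk$ layers. For an offset $a\in\{0,\dots,M-1\}$, put $\nu(r)=\gcd(r+a,M)$. For every $r$, the average of $\nu(r)$ over $a$ is at most $1+\log_2M$. By (6), we can choose $a$ so that the sum of $\nu(r)$ over all intersecting pairs $(Q,r)$ is $\tilde O(k_0M^2)$.

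For each pair whose intersection contains a vertex of $A$, choose one such vertex $z$ and request $P_z$ with multiplicity $K\nu(r)$. These requests incur regret $\tilde O(k_0M^3\Delta)$.

Now let $x\in A$, and let $z$ be the vertex chosen for its cube and layer $r$. We know $S(x)-S(z)$ to within $\tilde O(\eta)$. If $\nu(r)=M$ or $r\le\nu(r)$, then $z$ is linked to the origin. Otherwise it is linked to the vertex of $P_z$ in layer $r-\nu(r)$, where $\nu$ is at least twice as large. Repeating this reaches the origin in $O(\log M)$ stages, and determines $S(x)$ to within $\tilde O(1/M)$.

Since $k_0M^2=O(M^{3-2/(K-1)})$, the theorem follows. □

## 5 Lower Bounds

In this section the finite values of each $X_i$ are the first few multiples of a fixed step duration, and lattice coordinates count completed steps. Any schedule may be replaced by the lattice path that performs its completed steps in their order of completion, omitting work beyond the last possible arrival. This preserves the information and does not increase the loss. We therefore consider only lattice paths, for which $\ell=L$.

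The *outcome* of a day is the step at which the first arrival occurs, or the absence of an arrival. We bound the divergence between laws of outcomes by
$$\mathrm{KL}(p\|p')\le\sum_o(p_o-p'_o)^2/p'_o.\tag{7}$$

For a vector $v$ of $d$ positive integers, define the signed measure
$$\sigma_v=\bigotimes_{i=1}^d\big(\delta_{(v_i+1)\tau}-\delta_{v_i\tau}\big).$$
It has total mass zero, and its survival function at the lattice point $z$ is $\mathbb 1\{z=v\}$. We use it to lower $S$ by $\varepsilon$ on a set where certain coordinates are fixed. A path visits such a set in consecutive vertices, so at most two outcome probabilities change, each by $\varepsilon$.

### 5.1 Two and Three Options

**Theorem 4.** *$R_n^*(2)=\Omega(n^{3/5})$, and $R_n^*(K)=\Omega(n^{2/3})$ for $K\ge3$.*

*Proof.* Since we may add options that never arrive, it suffices to use options $0,1,\dots,d$ with $d\in\{1,2\}$. Let $q$ be a large integer, $\lambda=1/(2q)$ and $\tau=\lambda/2$.

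*The base law $\mu$.* Let $X_1,\dots,X_d$ be independent with values in $\{\tau,\dots,q\tau,\infty\}$, and let $\mathbb P\{X_i>j\tau\}=(1-\lambda)^j$ for $0\le j\le q$. Their joint survival function is $a(z)=(1-\lambda)^{\|z\|_1}\ge1/4$.

Let $X_0\in\{15/32,\infty\}$. Given the other coordinates, $X_0=\infty$ with probability $1/32$, except when they are all infinite. In that case the probability is $1/32+1/(16(1-\lambda)^{dq})$. With the last coordinate recording whether option $0$ has been tried,
$$S(z,0)=a(z),\qquad S(z,1)=a(z)/32+1/16.$$

Put $\Phi(z,0)=a(z)/2+1/16$ and $\Phi(z,1)=S(z,1)$. Define the *excess* of a step from $x$ to $x'$ of duration $u$ as $uS(x)+\Phi(x')-\Phi(x)$. Define the excess of giving up at $x$ as $S(x)-\Phi(x)$. The loss of a path is $\Phi(0,0)$ plus the sum of its excesses, which are as follows.

- A step of options $1,\dots,d$ before trying option $0$ has excess zero.
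- Trying option $0$ has excess zero, as does giving up afterwards.
- Giving up before trying option $0$ has excess $a(z)/2-1/16>0$.
- A *late* step, meaning one after trying option $0$, has excess $\lambda(1/32-a(z)/64)\ge1/(128q)$.

So for every $z$ it is optimal to go to $z$, try option $0$ and give up. A learner with expected regret $R$ under $\mu$ chooses paths with at most $128qR$ late steps in total, in expectation.

*The alternatives.* Let $\varepsilon\le(4q)^{-d}/64$. For $v\in\{1,\dots,q-1\}^d$, put
$$\mu_v=\mu+\varepsilon\,\sigma_v\otimes(\delta_{15/32}-\delta_\infty).$$
Every affected atom has $\mu$-mass at least $(4q)^{-d}/32$, so $\mu_v$ is a probability measure and $\mu_v\ge\mu/2$. Its survival function is lower by $\varepsilon$ at $(v,1)$ and unchanged elsewhere. Under $\mu_v$, a path that does not end at $(v,1)$ thus has regret at least $(1-\tau)\varepsilon\ge\varepsilon/2$.

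Consider a path that tries option $0$ and has $k$ late steps. Under $\mu$, the arrival of option $0$ and the absence of any arrival each have probability at least $1/16$. An arrival at a given late step has probability at least $1/(256q)$. Each of these outcomes is affected by at most two values of $v$, and no other outcome is affected. By (7), the divergences for this path sum over $v$ to $O(\varepsilon^2(1+kq))$. Paths that do not try option $0$ contribute nothing. The chain rule now gives, for the laws of the whole history,
$$\sum_v\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu_v})=O\big(\varepsilon^2(n+q^2R)\big).\tag{8}$$

For $d=1$, take $q=\lceil n^{1/5}\rceil$ and $\varepsilon=cn^{-2/5}$. For $d=2$, take $q=\lceil n^{1/6}\rceil$ and $\varepsilon=cn^{-1/3}$. Both choices are admissible for small $c$. If $R$ exceeds $n^{3/5}$ or $n^{2/3}$ respectively, we are done. Otherwise $q^2R=O(n)$, and the average divergence in (8) is $O(c^2)$, which is at most $1/8$ for small $c$.

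Let $n_v$ count the days whose chosen path ends at $(v,1)$. Since $\sum_vn_v\le n$, Pinsker's inequality bounds the average over $v$ of $\mathbb E_{\mu_v}n_v$ by $n/(q-1)^d+n/4\le n/2$. So some $\mu_v$ forces expected regret at least $\varepsilon n/4$. □

### 5.2 Many Options

**Theorem 5.** *For $K\ge4$, $R_n^*(K)=\Omega\big(n^{3/4-13/(4K+16)}\big)$.*

We hide $N$ small clusters of mass among many possible locations. A change inside any one cluster can create a better schedule. The learner lacks the time to test all locations, and it can find the clusters only by playing suboptimal paths.

*Proof.* We treat $K=2d$ with $d\ge2$. For odd $K$, add an option that never arrives. Let $q$ be a large power of two and $N$ a positive integer, both chosen at the end. Put
$$p=\frac2{d(d+1)},\qquad p_i=(d+1-i)p,\qquad\tau=\frac p{4q},\qquad\alpha=\frac{\tau^2}8.$$

All durations lie in $\{\tau,\dots,q\tau,\infty\}$. The options form $d$ pairs with lattice coordinates $(x_i,x_i')$, and we write $s_i=x_i+x_i'$. A path is *regular* if it spends its first $q$ steps on pair $1$, its next $q$ on pair $2$, and so on, and gives up after $dq$ steps. Steps within a pair may be divided in any way.

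*Step 1: the laws.* We mix three components.

Under $G$, nothing ever arrives with probability $1/2$. With probability $p_i/2$, only pair $i$ has finite durations, equal to $(J\tau,(q+1-J)\tau)$ with $J$ uniform on $\{1,\dots,q\}$. Thus
$$S_G(x)=\frac12+\frac12\sum_ip_i(1-s_i/q)_+.$$

Under $F$, nothing ever arrives with probability $1/2$. Otherwise one uniformly chosen option arrives at a uniformly chosen step. Every outcome of every path has probability at least $1/(2Kq)$.

The third component depends on $\theta=(\theta_1,\dots,\theta_N)\in\mathcal O^N$, where $\mathcal O=\{1,3,\dots,q-1\}^d$. Independently and uniformly, draw $a\in\{1,\dots,N\}$, $J\in\{0,\dots,q/2-1\}$ and $\zeta\in\{0,1\}^d$. Set
$$V_i=\big((\theta_{a,i}+2J)\bmod q\big)+\zeta_i.$$
Each $V_i$ is uniform on $\{1,\dots,q\}$, whatever $\theta$ is. Using independent fair coins, give pair $i$ the durations $(V_i\tau,\infty)$ or $(\infty,(q+1-V_i)\tau)$. Call the resulting law $W_\theta$, and put
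$$\mu_\theta=(1-2\alpha)G+\alpha F+\alpha W_\theta.$$

*Step 2: regular paths are optimal and uninformative.* Given $V$, pair $i$ survives under $W_\theta$ with probability
$$\tfrac12\big(\mathbb 1\{V_i>x_i\}+\mathbb 1\{V_i\le q-x_i'\}\big).$$
This equals $1$ when $s_i=0$ and $1/2$ when $s_i=q$, for every $V$. While a regular path works on pair $i$, its survival probability under $W_\theta$ is therefore $2^{-(i-1)}(1-s_i/(2q))$. It follows that, under $\mu_\theta$, survival along a regular path depends only on the number of steps taken. All regular paths have the same loss, and their outcome laws do not depend on $\theta$.

Let $g(j)$ be the minimum of $S_G$ over vertices with $\|x\|_1=j$. For $j\le dq$ it is attained exactly at the vertices of regular paths, and other vertices exceed it by at least $p/(2q)=2\tau$. The function $g$ falls by at least $2\tau$ per step until $j=dq$, and then equals $1/2$. Hence $\tau\sum_{j<k}g(j)+g(k)$ is smallest at $k=dq$, with margin at least $\tau/2\ge2\tau^2$.

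An irregular path with $dq$ steps has a nonminimal vertex, which has weight at least $\tau$ in $L$. So every irregular path has regret at least $2\tau^2$ under $G$. Since $Kq\tau\le1$, all losses lie in $[0,2]$. Under $\mu_\theta$, an irregular path therefore has regret at least
$$(1-2\alpha)2\tau^2-4\alpha\ge\tau^2.$$

*Step 3: locating the clusters is expensive.* Fix a learner whose expected regret is at most $R$ under every law. Draw $\theta$ uniformly, and let $\mathcal H$ be the history. We bound the mutual information $I(\theta;\mathcal H)$ by the covering method of Yang and Barron [10].

Use the boxes of Section 2 for the grid with $q$ cells of length $\tau$. There are $b=(2+\log_2q)^K$ shapes. Put $u=\sqrt q/N$, and *label* $\theta$ by the list of the integers $\lfloor W_\theta(B)/u\rfloor$ over all boxes $B$. For each shape there are at most $q^K$ entries, with sum at most $1/u$. For large $q$, the logarithm of the number of labels is thus at most
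$$(b/u)\log(q^K+1)\le N/4.$$

If $\theta$ and $\theta'$ have the same label, then by (1) the survival functions of $W_\theta$ and $W_{\theta'}$ differ by at most $bu\le q/N$. Outcome probabilities under $\mu_\theta$ and $\mu_{\theta'}$ then differ by at most $2\alpha q/N$. Each is at least $\alpha/(2Kq)$, and a path has at most $Kq+1$ outcomes. By (7), an irregular day contributes divergence $O(\alpha q^4/N^2)=O(q^2/N^2)$. A regular day contributes none.

The expected number of irregular days is at most $R/\tau^2$. Choose a representative $\bar\theta$ for each label. Conditioning on the label gives
$$I(\theta;\mathcal H)\le\frac N4+\mathbb E\,\mathrm{KL}(\mathbb P_{\mu_\theta}\|\mathbb P_{\mu_{\bar\theta}})\le\frac N4+O\Big(\frac{q^4R}{N^2}\Big).$$
So either $R=\Omega(N^3/q^4)$ or $I(\theta;\mathcal H)\le N\log2$. In Steps 4 and 5 we assume the latter.

*Step 4: some cluster is rarely tested.* For $v\in\mathcal O$, let $C_v=\{x:x_i=v_i\text{ for all }i\le d\}$, with the primed coordinates unrestricted. Let $n_v$ count the days whose chosen path meets $C_v$. Put $m=\lfloor c_1N^2q^3\rfloor$ for a small constant $c_1$, and let $\Lambda=\{v:n_v\ge m\}$. Our parameters will satisfy
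$$m\le n/2,\qquad n(dq+1)/m\le|\mathcal O|/16.\tag{9}$$

A path meets at most $dq+1$ of the sets $C_v$, so $|\Lambda|\le|\mathcal O|/16$. The event $\{\theta_a\in\Lambda\}$ would thus have probability at most $1/16$ if $\theta_a$ and $\mathcal H$ were independent. By data processing,
$$I(\theta_a;\mathcal H)\ge\mathbb P\{\theta_a\in\Lambda\}\log16-\log2.$$
The $\theta_a$ are independent, so $\sum_aI(\theta_a;\mathcal H)\le I(\theta;\mathcal H)\le N\log2$. The average of $\mathbb P\{\theta_a\in\Lambda\}$ over $a$ is therefore at most $1/2$. Fix $\theta$ and $a$ such that $v=\theta_a$ satisfies $\mathbb P_{\mu_\theta}\{n_v<m\}\ge1/2$.

*Step 5: changing that cluster.* Let $\varepsilon=\alpha4^{-d}/(Nq)=\Theta(1/(Nq^3))$, and put
$$\mu'=\mu_\theta-\varepsilon\,\sigma_v\otimes\delta_{(\infty,\dots,\infty)},$$
where $\sigma_v$ acts on the unprimed options. Each affected atom has mass at least $\alpha N^{-1}(2/q)4^{-d}=2\varepsilon$. Thus $\mu'$ is a probability measure and $\mu'\ge\mu_\theta/2$.

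The survival function is lowered by $\varepsilon$ on $C_v$ and unchanged elsewhere. Some regular path ends in $C_v$, so every path avoiding $C_v$ has regret at least $\varepsilon$ under $\mu'$.

Paths avoiding $C_v$ have the same outcome law under $\mu_\theta$ and $\mu'$. By (7), every other path has divergence $O(\varepsilon^2q/\alpha)=O(1/(N^2q^3))$. Stop the history after the $m$th path that meets $C_v$, or after day $n$ if that comes first. For small $c_1$, the stopped histories have divergence at most $1/8$. They determine whether $n_v<m$, so Pinsker's inequality gives $\mathbb P_{\mu'}\{n_v<m\}\ge1/4$. Hence $R\ge\varepsilon n/8$.

*Step 6: parameters.* Subject to (9), we have shown that
$$R=\Omega\Big(\min\Big\{\frac{N^3}{q^4},\ \frac n{Nq^3}\Big\}\Big).$$
Let $q$ be the smallest power of two with $q^{2d+5}\ge C_1n$, and let $N=\lceil(nq)^{1/4}\rceil$. Then $m=\Theta(\sqrt n\,q^{7/2})=o(n)$, because $d\ge2$. Also
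$$n(dq+1)/m=O(\sqrt n\,q^{-5/2})=O(C_1^{-1/2}q^d).$$
Since $|\mathcal O|=(q/2)^d$, condition (9) holds for a large constant $C_1$. Both terms of the minimum have order $n^{3/4}q^{-13/4}$, which is of order $n^{3/4-13/(8d+20)}$. Finally, $d=\lfloor K/2\rfloor$ gives $8d+20\ge4K+16$. □

Theorems 2–5 together prove Theorem 1.

**Remark.** Suppose that the learner may pay to keep running solvers on an instance that is already solved. It can then buy a complete sample, truncated at $H$, for at most $KH$. Buying $n^{2/3}$ samples and committing as in Proposition 1 gives regret $\tilde O(n^{2/3})$ for every $K$. Theorem 5 shows that for $K\ge36$ this rate is impossible without such runs.

## 6 Conclusions

With dependent durations, censoring is nearly free only when there is a single option. We determined the minimax regret up to logarithms for two and three options. We also showed that the exponent tends to $3/4$, with a gap of order $1/K$.

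The exact exponent for each $K\ge4$ remains open. Our bounds treat $K$ as fixed, and the powers of $\log n$ in them grow with $K$. We have not addressed running time or adversarial sequences of durations.
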